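# On the Coverage Lost by Sampling a Finite Population to a Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider drawing units from a finite population until the exact confidence interval for its proportion is short enough, and we determine how much coverage this stopping rule can destroy. First, we bound the loss in terms of the nominal error probability $\alpha$ alone, uniformly in the population, the width and the stages. Second, we show that the bound is attained. As $\alpha\to0$, the worst error probability is asymptotic to
$$\frac{\alpha}{\ln 4}\cdot\frac{\ln(1/\alpha)}{\ln\ln(1/\alpha)},$$
so no constant correction of the nominal level suffices. Finally, we find the asymptotically largest tuning parameter that makes Chen's multistage scheme valid for all populations, widths and stages at once.

## 1 Sampling to a Prescribed Width

A population has $N$ units, of which an unknown number $M$ are marked. Put $p=M/N$ and $q=1-p$. Units are drawn at random without replacement, and $K_n$ counts the marked units in the first $n$ draws. Let $f_m(n,k)$, $F_m(n,k)$ and $G_m(n,k)$ be the probabilities of $K_n=k$, $K_n\le k$ and $K_n\ge k$ when $m$ units are marked. For $\alpha\in(0,1)$ and $\beta=\alpha/2$, the exact confidence limits for $M$ are
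$$\mathcal L(n,k)=\min\{m:G_m(n,k)>\beta\},\qquad \mathcal U(n,k)=\max\{m:F_m(n,k)>\beta\}.$$

Let $\varepsilon\in(0,\frac12)$ and $W=\lfloor2\varepsilon N\rfloor$. A *schedule* is any set $S\subseteq\{1,\dots,N\}$ containing $N$, and its elements are called *stages*. Sampling ends at
$$\tau=\min\{n\in S:\ \mathcal U(n,K_n)-\mathcal L(n,K_n)\le W\},$$
and the interval $[\mathcal L/N,\mathcal U/N]$ then in hand is reported. Its error probability is $P^-+P^+$, where
$$P^-=\Pr\{\mathcal U(\tau,K_\tau)<M\},\qquad P^+=\Pr\{\mathcal L(\tau,K_\tau)>M\}.$$

With geometrically spaced stages and $\alpha=\zeta\delta$, this is the scheme of Chen [1, Theorem 3]. (The interval is written there as open. An open interval never covers $p=0$, so we read it as closed.) Chen obtains coverage $1-\delta$ for sufficiently small $\zeta$, to be found by a separate computation for each $N$, $\varepsilon$, $\delta$ and schedule. This suggests the following question.

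*Can $\zeta$ be chosen from $\delta$ alone, and if so, how small must it be?*

To state the answer, we write
$$a=\ln\frac1\beta,\qquad \ell=\ln a,\qquad \Psi=\frac{\beta a}{\ell},\qquad c(p)=\int_0^1(1-p)^s\,\mathrm ds=\frac{p}{-\ln(1-p)}.$$

**Theorem 1.** *As $\alpha\to0$, the following hold uniformly in $N$, $M$, $\varepsilon$ and $S$.*

*(I) $P^-\le(c(p)+o(1))\Psi$ and $P^+\le(c(q)+o(1))\Psi$.*

*(II) For each fixed $\gamma>0$, we have $P^-=o(\Psi)$ if $|p-2\varepsilon|\ge\gamma$, and $P^+=o(\Psi)$ if $|q-2\varepsilon|\ge\gamma$.*

*(III) $P^-+P^+=o(\Psi)$ if $N\le a^2/\ell^{18}$.*

See Appendix A for the proof. It is known that a fixed-sample interval may lose its coverage under such stopping. Chen [2], Frey [5] and Chen and Chen [3] therefore calibrate the nominal level numerically. The general analytic guarantee for such schemes is the union bound $s\alpha$ for $s$ stages (see [3, Section 3.1]), which is not uniform in the schedule. Results of Chow–Robbins type [4] concern a fixed distribution and level as the width tends to zero, and so do not address the worst case.

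The confidence sequences of Waudby-Smith and Ramdas [11] are valid under every stopping rule. By the law of the iterated logarithm, that kind of validity requires a correction that grows with the range of sample sizes monitored. Theorem 1 shows that stopping on the width needs no such correction.

## 2 Least Favorable Populations

One may suspect that the factor $a/\ell$ comes only from the proof. We now show that it is really present.

Following [1], let $n_{\min}$ be the last sample size at which no outcome permits stopping, and let $n_{\max}$ be the first at which every outcome does. Call a schedule *full* if it contains all integers in $[n_{\min},n_{\max}]$. The geometric schedule of [1] is full when its ratio is close enough to $1$.

**Theorem 2.** *Fix $\varepsilon\in(0,\frac12)$. As $\alpha\to0$, uniformly over $N\ge a^2$ and full schedules,*
$$P^-=(c(2\varepsilon)+o(1))\Psi\qquad\text{if }M\in\{W,W+1\}.$$
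*The same formula holds for $P^+$ if $N-M\in\{W,W+1\}$.*

The proof is in Appendix B. Since $c$ is continuous and concave, $c(p)+c(q)\le2c(\frac12)=1/\ln2$, and Theorems 1 and 2 yield the following.

**Corollary 1.** *As $\alpha\to0$,*
$$\boxed{\ \sup_{N,M,\varepsilon,S}(P^-+P^+)\ \sim\ \frac{\alpha}{\ln4}\cdot\frac{\ln(1/\alpha)}{\ln\ln(1/\alpha)}\ }$$
*and this is attained asymptotically at $\varepsilon=\frac14$, $M=\lfloor N/2\rfloor$. For each fixed $\varepsilon\ne\frac14$, the supremum over $N$, $M$ and $S$ is asymptotic to $c(2\varepsilon)\Psi$.*

By Theorem 1(III) and Theorem 2, a loss of this order sets in at population size $(\ln\frac1\alpha)^{2+o(1)}$.

The mechanism is as follows. Until about $a/\ell$ marked units have been seen, the lower limit is negligible, so the rule stops essentially when the upper limit falls below $2\varepsilon$. If $p=2\varepsilon$, it is then a repeated significance test of the true value (see [9] for such tests). Each of the first $a/\ell$ counts gives a nearly separate chance of error. The factor $c(2\varepsilon)$ is the average effect of rounding the sample size up to an integer. At $p=2\varepsilon=\frac12$, both tails are affected.

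The first two terms already matter at the 95% level. Take $\varepsilon=\frac14$, $p=\frac12$, a full schedule and $N\to\infty$. The rule stops with too small an upper limit after six unmarked draws. It also does so after nine draws containing a single marked unit, if that unit is among the first six. By symmetry, the limiting error probability is at least $2(2^{-6}+6\cdot2^{-9})=7/128>0.05$.

## 3 Universal Choice of the Tuning Parameter

We return to the question of Section 1. Call $\zeta$ *universal for $\delta$* if the choice $\alpha=\zeta\delta$ gives $P^-+P^+<\delta$ for all $N$, $M$, $\varepsilon$ and $S$. Put
$$g(\delta)=\frac{\ln(20/\delta)}{\ln\ln(20/\delta)}.$$

**Theorem 3.** *There is an absolute constant $C_0>0$ such that $C_0/g(\delta)$ is universal for every $\delta\in(0,1)$. For fixed $C>0$ and all sufficiently small $\delta$, the value $C/g(\delta)$ is universal if $C<\ln4$ and is not universal if $C>\ln4$.*

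This is proved in Appendix C. We do not compute $C_0$, and our remainder terms decay slowly. At conventional confidence levels, a numerical value of $\zeta$ should therefore still be obtained as in [1, 2].

## Appendix A. Proof of Theorem 1

Throughout, $a$ is large. We write $X\gtrsim Y$ for $Y=O(X)$. Implied constants are absolute unless stated otherwise.

We use two known facts about a hypergeometric variable $K$ with mean $\mu$. By Hoeffding [7], it obeys the binomial Chernoff bounds
$$\Pr\{K\le\mu/2\}\le e^{-\mu/8},\qquad \Pr\{K\ge b\}\le(e\mu/b)^b\quad(b\ge\mu).$$
It is also a sum of independent Bernoulli variables [10]. Hence, by [8], both $\Pr\{K\le\lceil\mu\rceil\}$ and $\Pr\{K\ge\lfloor\mu\rfloor\}$ are at least $\frac12$. We call this the *median bound*.

For real $n\in(0,N)$, $k$ and $m$, put $r=N-n$ and consider the $2\times2$ table with cells
$$k,\qquad j=n-k,\qquad \tilde k=m-k,\qquad \tilde\jmath=N-m-j.$$
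Their fitted values are $nm/N$, $n(N-m)/N$, $rm/N$ and $r(N-m)/N$. Define
$$I(n,k,m)=\sum\psi(v,w),\qquad \psi(v,w)=v\ln(v/w)-v+w,$$
summing over the cells $v$ with fitted values $w$. Set $I=\infty$ if a cell is negative. Elementary calculus gives
$$\frac{(v-w)^2}{2\max(v,w)}\le\psi\le\frac{(v-w)^2}{w},\qquad\text{so that}\qquad |v-w|\le\sqrt{2\psi\min(v,w)}+2\psi,\tag{1}$$
$$|\ln(v/w)|\le1+\psi/v,\tag{2}$$
$$\psi\le(v-w)\ln(v/w)\le(2+|\ln(v/w)|)\,\psi.\tag{3}$$

Write $x=k/n$, $y=\tilde k/r$, $t=n/N$ and $u=u_n=\ln(n/r)$. The quantity $I/N$ is the mutual information of the table. It is therefore convex in $(k,m)$ for fixed $n$, convex in $(k,j)$ for fixed $m$, and concave in $t$ for fixed $(x,y)$. In the variables $(k,j,m)$,
$$\partial_kI=\ln\frac xy,\qquad \partial_jI=\ln\frac{1-x}{1-y},\qquad \partial_mI=\operatorname{logit}y-\operatorname{logit}\frac mN.\tag{4}$$

We establish seven lemmas before turning to the theorem.

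**Lemma 1.** *For a nonnegative integer table with $k\le nm/N$, we have $\ln F_m(n,k)=-I+O(\ln(2+I))$. The same holds for $G_m$ when $k\ge nm/N$.*

**Proof.** By symmetry it suffices to treat $F_m$. The cases $m=0,N$ are trivial. Otherwise let $w_0$ be the smallest fitted value. The other three are at least $\frac12$, and their product is within a factor $4$ of $m(N-m)nr/N$. By (1), $(v+1)/(w+1)=(2+I)^{O(1)}$ in every cell. Stirling's formula now gives
$$f_m(n,k)\asymp e^{-I}\left[\frac{m(N-m)nr}{N\prod(v+1)}\right]^{1/2}=\frac{e^{-I}(2+I)^{O(1)}}{\sqrt{1+w_0}}.\tag{5}$$

By (1), only $O((1+b)\sqrt{1+w_0})$ integers $i$ have $I(n,i,m)\le b$. Also $I(n,i,m)\ge I$ for $i\le k$. Summing (5) over unit ranges of $I(n,i,m)$ proves the upper bound.

The lower bound follows from $F_m\ge f_m$ unless $w_0$ exceeds a large constant multiple of $2+I$. In that case put $R=\sqrt{w_0/(2+I)}$. For real $i\in[k-R,k]$, (1) shows that each cell differs from its fitted value by $O(w_0/R)$. The derivative of $I(n,i,m)$ in $i$ is thus $O(1/R)$, and so $I(n,i,m)=I+O(1)$. Summing (5) over the integers in this range completes the proof. $\square$

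Let $\omega(n,k)$ be the length of the real interval $\{m:I(n,k,m)\le a\}$.

**Lemma 2.** *(a) At integer points, $\mathcal U-\mathcal L=(1+O(\ell/a))\,\omega+O(1)$.*

*(b) If $0<k<n$ and $0\le k'\le n$, then $\omega(n,k')\le\max\{\frac{k'}k,\frac{n-k'}{n-k}\}\,\omega(n,k)$.*

*(c) On every sample path, if $0<n'\le n<N$ and $0<K_n<n$, then*
$$\omega(n',K_{n'})\le e^{2(u_n-u_{n'})}\,\omega(n,K_n).$$

**Proof.** By Lemma 1 and the median bound, for some constant $C$ the interval $[\mathcal L,\mathcal U]$ contains every integer $m$ with $I\le a-C\ell$ and none with $I>a+C\ell$. As a function of $m$, $I$ is convex and vanishes at $Nx$. Multiplying the level by a factor greater than $1$ therefore multiplies the length of the sublevel set by at most that factor. This proves (a).

Joint convexity of $I$ makes $\omega(n,\cdot)$ concave and nonnegative on $[0,n]$, which gives (b).

For (c), let $x'=K_{n'}/n'$. The numbers of marked and unmarked draws are nondecreasing, so (b) gives $\omega(n,nx')\le(n/n')\,\omega(n,K_n)$. For fixed $(x',y)$, concavity in $t$ shows that $I$ at time $n'$ is at least $n'/n$ times $I$ at time $n$. The sublevel set in $y$ is consequently longer at time $n'$ by a factor of at most $n/n'$. Since $m=k+ry$, we obtain $\omega(n',K_{n'})\le e^{u_n-u_{n'}}\omega(n,nx')$. Finally, $n/n'\le e^{u_n-u_{n'}}$. $\square$

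From now on, $m=M$ unless otherwise indicated, and we omit the subscript $M$. Put
$$h=\frac a{\ell^2},\qquad d=np-k,\qquad A=M-Nx=r(y-x)=\frac{Nd}n,\qquad \theta=\ln\frac{j\tilde k}{k\tilde\jmath}.$$
For fixed $n$, the derivative of $I$ in $k$ is $-\theta$. When $d>0$, we have $\theta=\sum|\ln(v/w)|$. Direct calculation gives
$$e^{-\theta(n,k-1)}\le f(n,k-1)/f(n,k)\le e^{-\theta(n,k)}.\tag{6}$$
Let $v_*$ be the smallest cell. Call a real point $(n,k)$ *regular* if $d>0$, $v_*\ge h/2$ and $a/2\le I\le2a$.

**Lemma 3.** *At a regular point,*
$$\theta=O(\ell^2),\qquad a/2\le\theta d=O(a\ell^2),\qquad d=O(\ell^2v_*),\qquad d\ge h/4,\qquad d^2\gtrsim hv_*.$$
*The last two bounds do not require $I\le2a$.*

**Proof.** The first three assertions follow from (2), (3) and (1), respectively. The last two are immediate if $d\ge v_*/2$. Otherwise every fitted value is at least $v_*/2$, and (1) gives $a/2\le8d^2/v_*$, which implies both. $\square$

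**Lemma 4.** *Along a regular arc of the curve $I=a$, the slope $z=\mathrm dk/\mathrm dn$ lies in $(x,y)$, and*
$$\ell^{-2}\lesssim-\frac{\mathrm d\ln A}{\mathrm du}\le1,\qquad A\le\omega=O(\ell^2A),\tag{7}$$
$$-\frac{\mathrm d\ln\omega}{\mathrm du}\gtrsim\ell^{-4}\max\{e^{-a/k},\,t\}.\tag{8}$$
*Inequality (8) is understood in integrated form.*

**Proof.** Let $\mathrm{KL}$ denote Bernoulli relative entropy. By (4), $z-x=\mathrm{KL}(x\|y)/\theta$ and $y-z=\mathrm{KL}(y\|x)/\theta$. By (3), $z-x\ge(y-x)/(2+\theta)$. Since $\mathrm dA/\mathrm du=-r(z-x)$, the first part of (7) follows.

Write $\{m:I(n,k,m)\le a\}=[\Lambda,M]$ and $d'=k-n\Lambda/N\ge0$. Then $\omega=N(d+d')/n\ge A$. The table at $\Lambda$ has cells $k$, $j$, $\tilde k-\omega$, $\tilde\jmath+\omega$, and one of them is at most $v_*+2d+2d'$. For $t\ge\frac12$, this holds because $\omega\le2(d+d')$. For $t<\frac12$, it holds because $k\le\tilde k$ and $j\le\tilde\jmath+2d$. Thus (1) gives $d'^2\le2a(v_*+2d+3d')$. By Lemma 3, $d'=O(\ell^2d)$, which completes (7).

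Put $p_0=\Lambda/N$ and $y_0=(\Lambda-k)/r$, so that $p_0=tx+(1-t)y_0$. Where $y_0>0$, we have $I(n,k,\Lambda)=a$, and (4) gives
$$(\operatorname{logit}p_0-\operatorname{logit}y_0)\frac{\mathrm d\Lambda}{\mathrm dn}=(z-x)(\operatorname{logit}x-\operatorname{logit}y_0)+\mathrm{KL}(x\|y_0).$$
The substitution $s'=ts+(1-t)y_0$ maps $[y_0,x]$ onto $[y_0,p_0]$, with $s'\ge sp_0/x$ and $1-s'\ge1-s$. Applying it to $\int\mathrm ds'/(s'(1-s'))$ shows that
$$\operatorname{logit}p_0-\operatorname{logit}y_0\le\frac{tx}{p_0}(\operatorname{logit}x-\operatorname{logit}y_0).$$
Hence $\mathrm d\Lambda/\mathrm dn\ge(z-x)p_0/(tx)$.

Where $y_0=0$, we have $p_0=tx$. Since $\Lambda\ge k$ everywhere, the lower right derivative of $\Lambda$ at such a point is at least $z$, so the same bound holds. As $\Lambda$ is continuous, the bound can be integrated. It yields
$$-\frac{\mathrm d\omega}{\mathrm du}\ge r(z-x)\frac{p_0}x\gtrsim\frac A{\ell^2}\cdot\frac{p_0}x.$$
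Finally, $p_0/x\ge t$, and (2) applied to the first cell at $\Lambda$ gives $p_0/x\ge e^{-1-a/k}$. Together with (7), this proves (8). $\square$

Let $k_n$ be the largest integer with $F(n,k_n)\le\beta$. An *error at time $n$* will mean the event $\mathcal U(n,K_n)<M$, which is the same as $K_n\le k_n$. Since $F(n+1,k)\le F(n,k)\le F(n+1,k+1)$, we have $k_{n+1}-k_n\in\{0,1\}$. Each cell at $(n,k_n)$ is therefore monotone in $n$, and
$$T=\{n:\text{all four cells at }(n,k_n)\text{ are at least }h\}$$
is an interval of integers.

Among times with a common value of $k_n$, the errors are nested events, so their union has probability at most $\beta$. The same is true for a common value of $n-k_n$. An error is impossible when a cell at $(n,k_n)$ is negative. Consequently,
$$\Pr\{\text{error at some }n\notin T\}=O(\beta h).\tag{9}$$

For $n\in T$, put $\Delta_n=\ell^3(np-k_n)/a$. Call the set of points with $|k-k_n|\le\Delta_n$ the *strip*. Let $k_n'$ be the largest integer with $F(n,k_n')\le\beta/a^2$.

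**Lemma 5.** *All points of the strip are regular, $\Delta_n\ge\ell/4$, and $k_n'\ge k_n-\Delta_n/2-1$. For each $n\in T$, the strip contains a point with $I=a$, and these points lie on one regular arc. If $A_n$ and $\omega_n$ are the values of $A$ and $\omega$ there, then $\omega_n\ge A_n\ge h/4$. At integer points of the strip,*
$$A=A_n(1+O(\ell^3/a)),\qquad\text{and both }\omega\text{ and }\mathcal U-\mathcal L\text{ equal }\omega_n(1+O(\ell^5/a)).\tag{10}$$

**Proof.** The median bound gives $k_n<np$, so Lemma 1 gives $I\ge a-O(\ell)$ at $k_n$. By Lemma 3, $np-k_n\ge h/4$. Lemma 1 then applies at $k_n+1$ and gives $I\le a+O(\ell)$ there. By (2), $\theta=O(\ell^2)$ at $k_n+1$, and $\theta$ changes by $O(1/h)$ over this unit step. Thus $I=a+O(\ell^2)$ at $k_n$.

Across the strip, the relative change in $d$ is $O(\ell^3/a)$ and the relative change in each cell is $O(\ell^5/a)$. While the points remain regular, Lemma 3 bounds the change in $I$ by $O(\ell^5)$. By continuity they are all regular.

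The lower bound on $\theta d$ shows that $I$ changes by at least $\ell^3/6$ over a distance $\Delta_n/2$. This gives the point with $I=a$ and, by Lemma 1, the bound on $k_n'$. Following the level curve for one unit of time changes each cell by at most $1$, so the curve stays regular and joins consecutive such points. Lemma 2(a) and (b) now give (10). $\square$

The next proof uses the prior–posterior ratio of Waudby-Smith and Ramdas [11], with the prior confined to a short interval.

**Lemma 6.** *Let $J\subseteq T$ be an interval on which $u_n$ varies by at most $\sigma\le1$. For $b\in\{\beta,\beta/a^2\}$,*
$$\Pr\{F(n,K_n)\le b\text{ for some }n\in J\}=O\big(b\,a\ell^2(\sigma+\ell/\sqrt a)\big).$$

**Proof.** The first time in $J$ contributes at most $b$. A later first occurrence must be exactly at the boundary point $k=k_n$ or $k=k_n'$, because the boundary rises by at most one per step. Let $A_*$ be the value of $A_n$ at the start of $J$.

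By (6) and Lemmas 3 and 5, at a boundary point we have $f(n,k-i)\gtrsim f(n,k)$ for integers $0\le i\le d/(a\ell^2)$. Hence $f(n,k)=O(ba\ell^2/d)$. The posterior under the uniform prior on $\{0,\dots,N\}$ is $\pi(m)=\frac{n+1}{N+1}f_m(n,k)$, so
$$\pi(M)=O(ba\ell^2/A_*).$$

Under $\pi$, the variable $m-k$ is beta-binomial with parameters $(r;k+1,j+1)$. The mean of $m$ is within $N/n=A/d$ of $M-A$. Its variance is
$$\frac{r(k+1)(j+1)(N+2)}{(n+2)^2(n+3)}=O\big((N/n)^2V\big),\qquad V=t\,r\,x(1-x).$$
Since $V\le\min\{k,j,\tilde k,\tilde\jmath+d\}=O(d^2/h)$, the standard deviation is $O(A\ell/\sqrt a)$. By (7), (10) and Chebyshev's inequality, there is a fixed set $Q$ of $O(A_*(\sigma+\ell/\sqrt a))$ integers with $\pi(Q)\ge\frac12$ at every boundary point over $J$.

The sum of likelihood ratios $\sum_{m\in Q}f_m(n,K_n)/f(n,K_n)$ is a nonnegative supermartingale starting at $|Q|$. At a boundary point it is at least $1/(2\pi(M))$. The maximal inequality for nonnegative supermartingales finishes the proof. $\square$

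Put $\kappa=a/(\ell-16\ln\ell)$, so that $\beta\kappa\sim\Psi$. For $0\le k<M$, let $\nu_k$ be the first $n$ with $k_n=k$. The set $\mathcal K=\{k<\kappa:\nu_k\in T\}$ is an interval. Divide it into blocks of $H=\lfloor a^{3/4}\rfloor$ consecutive integers, leaving fewer than $H$ over.

**Lemma 7.** *Fix $p_*>0$ and suppose $p\ge p_*$. Constants may depend on $p_*$. For a block, let $\lambda_0$ be the value of $\lambda=\ln\frac{1-x}{1-y}$ at its first point $(\nu_k,k)$. There are numbers $\xi_k$ such that, throughout the block and for $i=0,1$,*
$$f(\nu_k-i,k)\sim F(\nu_k-i,k)\sim\beta\,e^{\lambda_0(i-\xi_k)}.$$
*The empirical distribution of the $\xi_k$ tends to the uniform distribution on $[0,1]$, and the average of $F(\nu_k,k)/\beta$ over the block is $(1-e^{-\lambda_0})/\lambda_0+o(1)$. These statements are uniform over populations and blocks.*

**Proof.** Consider regular points with $k\le2\kappa$. By (1), $np=O(a)$, so $n=O(a)$. Use the coordinates $(k,j)$ and put $\mu=\ln(y/x)$, so that $\mu+\lambda=\theta$. Convexity of $I$, its vanishing at $(0,0)$, and (4) give
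$$j\lambda-k\mu\ge I\ge a/2.\tag{11}$$
Thus $1\lesssim\lambda=O(\ell^2)$, and level curves have slope $\mathrm dj/\mathrm dk=\mu/\lambda=O(\ell^2)$. Also $a/2\le\theta d\le\theta e^\theta k$, so $\theta\to\infty$. Since $\theta$ increases as $k$ decreases at fixed $n$, (6) gives $F\sim f$.

The points $(\nu_k,k)$ lie within $\Delta_{\nu_k}=O(\ell^3)$ of the arc $I=a$. Over a block, each cell therefore varies by $O(H\ell^2)=o(h)$. It follows that $\lambda=\lambda_0+o(1)$ and, by Stirling's formula, that $fe^I$ is constant up to a factor $1+o(1)$. Both remain true within bounded distance of these points. Choose $b$ so that $F=\beta e^{b-I+o(1)}$ there.

We have $F(\nu_k,k)\le\beta<F(\nu_k-1,k)$ and $\partial_jI=\lambda$. Hence $b=a+O(\ell^2)$, and over the block the curve $I=b$ is a regular arc $j=\varphi(k)$ with
$$\xi_k:=\nu_k-k-\varphi(k)\in[-o(1),\,1+o(1)].$$
This gives the stated formula for $F$.

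Differentiating $I=b$ twice, we find
$$-\lambda\varphi''=\frac{(j-k\varphi')^2}{kjn}+\frac{(\tilde\jmath-\tilde k\varphi')^2}{\tilde k\tilde\jmath r}.$$
By (11), $j-k\varphi'\ge a/(2\lambda)$. The right side is also $O((1+\varphi'^2)/h)$. Therefore
$$a^{-1}\ell^{-6}\lesssim|\varphi''|\lesssim a^{-1}\ell^6.$$

Van der Corput's estimate [6, Theorem 2.2] states that if $\rho\le|\phi''|\le B\rho$ on an interval of length $H$, then $\sum_ke^{2\pi\mathrm i\phi(k)}=O(BH\rho^{1/2}+\rho^{-1/2})$. With $\phi$ any fixed nonzero integer multiple of $\varphi$, this is $O(H\ell^9/\sqrt a+\ell^3\sqrt a)=o(H)$. Weyl's criterion gives the asserted distribution of the $\xi_k$.

Finally, $F(\nu_k,k)/\beta=\min\{1,e^{-\lambda_0\xi_k}\}+o(1)$. This function of $\xi_k$ is monotone and takes values in $[0,1]$, so its average converges uniformly in $\lambda_0$. $\square$

We can now prove Theorem 1. Exchanging marked and unmarked units exchanges $P^-$ and $P^+$, so we treat $P^-$. Since $\beta h=o(\Psi)$, (9) disposes of $\tau\notin T$. On $T$, the sequence $\omega_n$ decreases by (8). We consider three ranges for $n=\tau$.

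**Case (i): $\omega_n\ge3W$.** If $k_n/2<K_n\le k_n$, Lemma 2 gives $\mathcal U-\mathcal L\ge(\frac12-o(1))\omega_n>W$. Stopping with an error therefore requires $K_n\le k_n/2$. Group the times by $i=k_n$. Within a group these events are nested. Since $i/2\le k_n'$ and $i<np$, their union has probability at most $\min\{\beta/a^2,e^{-i/8}\}$. The sum over $i$ is $O(\beta)$.

**Case (ii): $\omega_n\le W/a^2$.** Let $n$ be the first stage in this range. If $k_n<K_n\le ak_n$, Lemma 2 gives $\mathcal U-\mathcal L=O(a\omega_n)<W$, so sampling has ended by time $n$. Since $np=O(\ell^2k_n)$, the Chernoff bound gives $\Pr\{K_n>ak_n\}\le\beta$. This range thus contributes at most $2\beta$.

**Case (iii): $W/a^2<\omega_n<3W$.** By (7), $u_n$ varies by $O(\ell^3)$ over this range. By Lemma 6, the probability that $K_n\le k_n'$ somewhere in it is $O(\beta\ell^5/a)$. We may therefore assume that $(\tau,K_\tau)$ lies in the strip.

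Put $\eta=\ell^6/a$. By (10), stopping requires $\omega_\tau\le e^\eta W$. Suppose that $\omega_\tau<e^{-3\eta}W$. By (10) and Lemma 2(a) and (c), the width was then at most $W$ at every earlier time $n'$ with $u_\tau-u_{n'}\le\eta$. None of those times can be a stage. There are only $O(\ell^3/\eta)=O(h)$ stages in this range preceded by such a gap, and together they contribute $O(\beta h)$.

There remain the *critical* times, at which $e^{-3\eta}W\le\omega_n\le e^\eta W$. Those with $k_n\ge\kappa$ form an interval. On the corresponding arc, $e^{-a/k}\gtrsim\ell^{16}/a$. By (8), $u_n$ varies there by $O(\eta a/\ell^{12})=O(\ell^{-6})$, so Lemma 6 bounds their contribution by $O(\beta h)$.

If $N\le a^2/\ell^{18}$, then $t\ge h/N\ge\ell^{16}/a$, and the same argument covers all critical times. This proves (III).

In general, grouping the remaining times by $k_n$ gives
$$P^-\le O(\beta h)+\sum_{k\in\mathcal K}F(\nu_k,k).\tag{12}$$
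The first value of $k_n$ on $T$ may be absent from $\mathcal K$, but it costs at most $\beta$. The sum can be omitted if no critical time has $k_n<\kappa$.

To prove (I), fix $p_*>0$. If $p<p_*$, the sum is at most $\beta\kappa\le(c(p)+p_*)\beta\kappa$, because $c(p)\ge1-p$. If $p\ge p_*$, apply Lemma 7 and consider the first point of a block.

- If $j\ge a/\sqrt\ell$ there, then $x=o(1)$. Since $y>p$, we get $\lambda_0\ge\ln(1/q)-o(1)$.
- Otherwise, (11) gives $\lambda_0\ge\sqrt\ell/2$.

In both cases $(1-e^{-\lambda_0})/\lambda_0\le c(p)+o(1)$. Summing over blocks and then letting $p_*\to0$ proves (I).

To prove (II), we may assume $q\ge1/\ell$, since otherwise $c(p)=o(1)$ and (I) suffices. Suppose a critical time has $k_n<\kappa$. At its point on the arc $I=a$, keeping only the positive terms of $I=\sum v\ln(v/w)$ gives
$$a\le n\ln(1/q)+r\ln(N/r)\le n(1+\ln\ell).$$
Hence $x=O(\ln\ell/\ell)=o(1)$. Since $M-Nx\le\omega_n\le M$ and $N\ge4h$, criticality forces $2\varepsilon=p+o(1)$. When $|p-2\varepsilon|\ge\gamma$, the sum in (12) can therefore be omitted. This completes the proof of Theorem 1. $\square$

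## Appendix B. Proof of Theorem 2

By symmetry and Theorem 1, only the lower bound for $P^-$ is needed. Constants may now depend on $\varepsilon$. We have $p=2\varepsilon+o(1)$. Since $N\ge a^2$, each of the first $O(a)$ draws is marked with conditional probability $p+o(1)$, whatever the past.

Put $\kappa'=a/(\ell+\ln\ell)$. For $k\le\kappa'$, the Chernoff bound gives $\nu_k\le\lceil8a/p\rceil$, and the inequality $F(n,k)\ge(q/2)^n$ in this range gives $\nu_k\gtrsim a$. Thus every integer in $[h,\kappa']$ belongs to $\mathcal K$, and $\lambda_0=\ln(1/q)+o(1)$ on the corresponding blocks. For the events $B_k=\{K_{\nu_k}=k\}$, Lemma 7 gives
$$\sum_{h\le k\le\kappa'}\Pr(B_k)=(c(2\varepsilon)+o(1))\Psi.$$

We first show that these events are nearly disjoint. Uniformly for $h\le k\le\kappa'$, we have $f(\nu_k-1,k)\ge(1-o(1))\beta$ and $f(\nu_k-1,k+1)/f(\nu_k-1,k)\to\infty$. For every fixed integer $R\ge1$, it follows that eventually
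$$F(\nu_k+R,k+1)\ge(q/2)^{R+1}f(\nu_k-1,k+1)>\beta,$$
so that $\nu_{k+1}>\nu_k+R$. Given $B_k$, the probability of any later event in the list is therefore at most
$$\sum_{i\ge1}\Pr\{\operatorname{Bin}(Ri,p/2)\le i\}.$$
This tends to zero as $R\to\infty$. Hence the union $B$ of the events has probability $(c(2\varepsilon)+o(1))\Psi$.

On $B_k$, we have $\mathcal U(\nu_k,k)\le M-1\le W$, so this outcome permits stopping. The outcome $K_n=0$ permits stopping for every $n\ge\nu_0$, so $\nu_k\ge\nu_0>n_{\min}$. As the schedule is full, $\tau\le\nu_k$. On $B$ we thus have $\tau=O(a)$ and $K_\tau\le\kappa'$. It remains to show that stopping in this region without an error has probability $o(\Psi)$.

Let $m_0=\lceil N/(a\ell)+\kappa'\rceil$. For $1\le k\le\kappa'$, the event that the first $k$ draws are all marked shows that
$$G_{m_0}(n,k)>(a\ell)^{-k}\ge\beta.$$
Hence $\mathcal L(n,k)\le m_0$ for all $k\le\kappa'$. At a stopping point in the region, it follows that $F_{M'}(n,k)\le\beta$, where $M'=W+m_0+1\ge M$. For $n=O(a)$ and every $i\le n$,
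$$\frac{f_{M'}(n,i)}{f(n,i)}\ge\left(1-\frac{m_0+1}{N-M-n}\right)^n=1-O(1/\ell).$$
A stop without an error must therefore satisfy
$$\beta<F(\tau,K_\tau)\le\beta',\qquad\text{where }\beta'=(1+O(1/\ell))\beta.$$

For each value $K_\tau=k$, this has probability at most $\beta'$, because the events $\{K_n\le k\}$ are nested. It is impossible unless $F(\nu_k-1,k)\le\beta'$. Within a block, Lemma 7 then requires $\xi_k\ge1-o(1)$, which holds for a vanishing fraction of the $k$. The values below $h$ or outside complete blocks number $o(a/\ell)$. The total probability is thus $o(\Psi)$, and
$$P^-\ge\Pr(B)-o(\Psi).$$
This completes the proof of Theorem 2. $\square$

## Appendix C. Proof of Theorem 3

For $\alpha=C\delta/g(\delta)$, Corollary 1 shows that the worst error probability is asymptotic to $C\delta/\ln4$ as $\delta\to0$. This proves the second assertion.

Corollary 1, together with the trivial bound $1$ when $\alpha$ is not small, gives an absolute constant $C_1$ such that $P^-+P^+\le C_1\alpha g(\alpha)$ for all $\alpha\in(0,1)$. For $\zeta\le1$, we have $g(\zeta\delta)\le g(\delta)+\ln(1/\zeta)$. Take $\zeta=C_0/g(\delta)$ with $C_0<1/e$. Then $\zeta\le C_0$, and
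$$P^-+P^+\le C_1\delta\,\big(C_0+C_0\ln(1/C_0)\big).$$
This is less than $\delta$ when $C_0$ is small enough. $\square$
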